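# A Fourth-Root Barrier for Single-Sample Fictitious Play with Regular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computationally Efficient Sampled Fictitious Play (CESFP) draws one test action per round and blends it into a running utility estimate with weight $\rho(t)$. Simulations have suggested that it needs about as many rounds as Sampled FP, which draws a growing batch. We study its rate in $2\times2$ zero-sum games with a unique, completely mixed equilibrium. Call deterministic weights regular if they tend to zero, are at least of order $1/t$, and change by a factor $1+O(1/t)$ per round. If the equilibrium is not uniform, then for all regular weights the duality gap almost surely fails to be $o(t^{-1/4})$. The exponent $1/4$ is attained, up to a logarithm, by $\rho(t)=t^{-1/2}$, which the known convergence theorem excludes. For $\rho(t)=t^{-\alpha}$ with $1/2<\alpha<1$, the gap is almost surely asymptotic to an explicit multiple of $t^{-(1-\alpha)/2}$. Sampled FP with $t^\gamma$ samples per round, $1/2<\gamma\le1$, beats the barrier by a power of $t$.

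## I. Introduction

In Fictitious Play (FP) [1], each player best responds to the empirical distribution of her opponents. Sampled FP [2] replaces the required expected utility by an average over $t^\gamma$ fresh samples in round $t$, where $\gamma>1/2$. Swenson, Kar and Xavier [3] showed that one sample per round is enough if old samples are retained. Their algorithm, CESFP (later called Single Sample FP), learns equilibrium in zero-sum and potential games when its weights satisfy $\sum\rho(t)^2<\infty$ and $t\rho(t)\to\infty$.

Their theorem gives no rate. In their routing experiment, CESFP and Sampled FP made comparable progress per round. It is natural to ask whether the theorem can be strengthened to guarantee this, and how the weights should be chosen.

The main contribution of this paper is a lower bound that rules out such a guarantee for regular weights (assumption **A.3** below). Fix a $2\times2$ zero-sum game whose unique equilibrium is completely mixed and not uniform, and fix the tie-breaking rule. We prove that the error of CESFP is at least $ct^{-1/4}$ infinitely often, almost surely (a.s.), for every regular weight sequence. For $\rho(t)=t^{-\alpha}$ with $0<\alpha<1$, the a.s. convergence exponent is exactly
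$$\tfrac12\min(\alpha,1-\alpha).$$
For $\alpha>1/2$, the range covered by [3], we also find the leading constant.

Related works on sampling treat other estimators. Kaniovski and Young [4] study fixed sample sizes in $2\times2$ games, and Li and Tewari [5] bound the regret when half of the history is resampled each round. Faizal, Ozdaglar and Wainwright [6] give finite-sample upper bounds for smoothed best responses. Fiegel et al. [7] prove last-iterate lower bounds when the payoffs are unknown, whereas here the game is known and the error concerns time averages. We know of no earlier rate lower bound for CESFP.

Exact FP can be slow in larger zero-sum games [8], [9], and its polynomial rate can be arbitrarily poor [10]. Those constructions follow prescribed sequences of exact best responses. In our games FP has error $O(t^{-1/2})$ [11], so the slowdown is due to the estimator.

Several ideas in the proofs have precedents. The Hamiltonian view of zero-sum FP appears in [12]. Comparing the energy gained in one rotation with its duration is the method of Bailey and Piliouras [13] for gradient descent; see [14] for FP. Smoothed Lyapunov functions are standard for perturbed best responses [15], and square-root dependence on a delay is familiar from adversarial prediction [16]. The main new difficulty is to prove that the process cannot settle near equilibrium, where both players respond to noise that persists for many rounds.

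Section II introduces the games and Section III reviews the algorithms. Section IV states and proves the results, Section V gives an example, and Section VI concludes. The lemmas are in the Appendix.

## II. Preliminaries

For $p\in(0,1)^2$, let $\Gamma_p$ be the two-player game with action sets $\{0,1\}$ and utilities
$$u_1(y)=(y_1-p_1)(y_2-p_2)=-u_2(y).$$
We identify a mixed strategy with the probability of action $1$. The unique equilibrium is then $p$. Put
$$r_1=1-p_2,\qquad r_2=p_1,\qquad \nu=p_1(1-p_1)p_2(1-p_2).$$
The duality gap of a strategy pair $q$ is the sum of the two players' gains from best responding. It equals $H(q-p)$, where
$$H(x)=h_1(x_1)+h_2(x_2),\qquad h_i(x)=\max(x,0)-r_ix. \tag{1}$$

We write $|\cdot|$ for the maximum norm, $\Phi$ for the standard normal distribution function, and $\asymp$ for equality up to constant factors. Since $H(x)\asymp|x|$, the gap is comparable to the distance from equilibrium.

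### A. Repeated Play

Let $a_i(t)\in\{0,1\}$ be the action of player $i$ in round $t$. Define
$$q_i(t)=\frac1t\sum_{s\le t}a_i(s),\qquad G(t)=H(q(t)-p).$$
A test action in round $t$ is a pair of independent Bernoulli variables with means $q_1(t)$ and $q_2(t)$.

## III. Sampled FP and CESFP

### A. The Algorithms

Only the difference between a player's two utility estimates affects her choice. In the notation of [3], let $z_2(t)=\widehat U_1(1,t)-\widehat U_1(0,t)$ and $z_1(t)=\widehat U_2(0,t)-\widehat U_2(1,t)$. CESFP on $\Gamma_p$ takes the following form.

*Initialize*

(i) Choose any $a(1)$ and set $z(0)=0$.

*Iterate* ($t\ge1$)

(ii) Draw a test action $a^*(t)$ and, with a deterministic weight $\rho(t)\in(0,1]$, set
$$z(t)=(1-\rho(t))z(t-1)+\rho(t)(a^*(t)-p). \tag{2}$$

(iii) Play
$$a_1(t+1)=\mathbf 1\{z_2(t)>0\},\qquad a_2(t+1)=1-\mathbf 1\{z_1(t)>0\}, \tag{3}$$
and update $q$.

In Sampled FP, step (ii) instead sets $z(t)+p$ equal to the mean of $k_t$ independent test actions.

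Rule (3) breaks ties in favor of a fixed action, and our proofs are unchanged if either inequality is made weak. Up to exchanging the players, every $2\times2$ game with no pure equilibrium has utility differences that are positive multiples of those of some $\Gamma_p$. It therefore generates the same processes.

### B. Convergence Result

The assumptions used in [2] and [3], respectively, are as follows.

**A.1.** $k_t=\lceil Ct^\gamma\rceil$ with $C>0$ and $\gamma>1/2$.

**A.2.** $\sum_t\rho(t)^2<\infty$ and $t\rho(t)\to\infty$.

**Theorem 1** (Theorem 2 in [3], applied to $\Gamma_p$). *Under **A.2**, CESFP satisfies $G(t)\to0$ a.s.*

## IV. The Rate of CESFP

### A. Setup

We call the weights *regular* if they satisfy the following assumption, which requires neither monotonicity nor square summability.

**A.3.** $\rho(t)\to0$, $\ \inf_t t\rho(t)>0$, and $\rho(t+1)/\rho(t)=1+O(1/t)$.

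Realize the test actions as $a_i^*(t)=\mathbf 1\{\omega_i(t)\le q_i(t)\}$ with independent uniform variables $\omega_i(t)$. Let $\mathcal F_t$ be generated by $\omega(1),\dots,\omega(t)$. Define
$$X(t)=t(q(t)-p),\qquad Z(t)=tz(t),\qquad f_i(t)=\mathbf 1\{z_i(t)>0\}-r_i.$$
Then $tG(t)=H(X(t))$ and
$$X(t+1)=X(t)+(f_2(t),-f_1(t)). \tag{4}$$

Let $L_t=1/\rho(t)$. On a window of rounds $[T,5T]$ we use the scales
$$L=L_T,\qquad \Sigma=T/\sqrt L,\qquad \eta=L/\Sigma=L^{3/2}/T.$$
Here $L$ measures how far $Z$ lags behind $X$, and $\Sigma$ measures the noise in $Z$. By **A.3**, $L\to\infty$, $L=O(T)$, and $L_t\asymp L$ on the window.

We also use a smoothed version of $H$. With $\mathcal N$ standard normal, let
$$\Sigma_i(t)=t\sqrt{p_i(1-p_i)\rho(t)/2},\qquad H_t(x)=\sum_i\mathbb E\,h_i(x_i+\Sigma_i(t)\mathcal N).$$
The partial derivatives of $H_t$ are $g_i(x_i,t)=\Phi(x_i/\Sigma_i(t))-r_i$. On the window, $H\le H_t\le H+C\Sigma$ and $H_{t+1}-H_t=O(\Sigma/T)$. The second derivatives of $H_t$ are $O(1/\Sigma)=O(\Sigma/T)$. Hence
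$$\begin{aligned}H_{t+1}(X(t+1))-H_t(X(t))&=J(t)+O(\Sigma/T),\\ J(t)&:=g_1(X_1(t),t)f_2(t)-g_2(X_2(t),t)f_1(t).\end{aligned} \tag{5}$$

### B. Discussion

The following heuristic explains the exponent. While $Z$ and $X$ lie in the same quadrant, (4) moves $X$ clockwise along a level set of $H$. A lap at level $E$ takes $E/\nu$ rounds. Each switch of action comes about $L$ rounds late, which raises the level by $2L$ per lap. Thus $H(X)^2$ grows at rate $4\nu L$, and the gap is of order $(t\rho(t))^{-1/2}$.

Larger weights shorten the lag but add noise. If $|X|\ll\Sigma$, each player chooses each action about half the time, which cannot sustain a non-uniform equilibrium. This forces a gap of order $\sqrt{\rho(t)}$. The product of the two errors is $t^{-1/2}$, so one of them is at least $t^{-1/4}$.

Lemma 7 justifies the lap calculation far from equilibrium. Lemmas 4–6 show that the process gets there from an arbitrary history.

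### C. Main Results

We use Lévy's conditional Borel–Cantelli lemma [17] in the following form. If events $E_T\in\mathcal F_{4T}$ satisfy $\mathbb P(E_T\mid\mathcal F_T)\ge c>0$ along an unbounded deterministic sequence of $T$, then infinitely many occur a.s. This follows by thinning the sequence until the windows are disjoint.

**Theorem 2.** *Let CESFP be run on $\Gamma_p$ with weights satisfying **A.3**.*

*(a) If $p\ne(\frac12,\frac12)$, then $\limsup_t t^{1/4}G(t)>0$ a.s.*

*(b) If $\sum_t\rho(t)^2<\infty$, then $\limsup_t t^{1/4}G(t)=\infty$ a.s., for every $p$.*

*Proof.* If $L_t=O(\sqrt t)$, then $\Sigma\ge cT^{3/4}$, and (a) follows from Lemma 3. This case cannot arise in (b).

Otherwise $L/\sqrt T\to\infty$ along some sequence. We show that then $\max_{[T,4T]}|X|/T^{3/4}$ exceeds a deterministic quantity tending to infinity, with conditional probability bounded below. This proves both parts. After passing to a subsequence, one of three cases holds.

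*Case 1: $L\le T^{0.55}$.* Take $R=T^{3/4}(L/\sqrt T)^{1/4}$. Then $\eta\to0$, $\Sigma\le R\le\Sigma\eta^{-1/2}$, and $R=o(\sqrt{LT})$. By Lemma 4, $|X|$ exceeds $R$ with probability tending to one.

*Case 2: $T^{0.55}\le L\le T^{0.9}$.* By Lemma 8, along a further subsequence $|X|$ reaches $c\sqrt{LT}\ge cT^{0.775}$ with probability bounded below.

*Case 3: $L\ge T^{0.9}$.* Apply Lemma 5 with $s=T$ and $\lambda=T^{0.78}$. Its process satisfies $|B(t)|\le C|X(t)|$. Either $|B(T)|\ge\lambda$, or its stopping time satisfies $\mathbb E(\tau-T\mid\mathcal F_T)\le C(T^2\lambda)^{1/3}=o(T)$. In both cases $|X|$ reaches $cT^{0.78}$ with probability tending to one. ∎

**Theorem 3.** *Let CESFP be run on $\Gamma_p$ with weights satisfying **A.3** and $\rho(t)\sim\rho_0t^{-\alpha}$, where $\rho_0>0$.*

*(a) If $1/2<\alpha<1$, then*
$$\lim_{t\to\infty}t^{(1-\alpha)/2}G(t)=2\sqrt{\frac{\nu}{(1+\alpha)\rho_0}}\quad\text{a.s.}$$

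*(b) If $0<\alpha\le1/2$, then $G(t)=O(t^{-\alpha/2}\log t)$ a.s. If also $p\ne(\frac12,\frac12)$, then $\limsup_t t^{\alpha/2}G(t)>0$ a.s.*

*Proof.* (a) Choose $\delta>0$ with $1/2+\delta<\alpha<1-\delta$, and put
$$S(t)=4\nu\sum_{j<t}L_j\sim\frac{4\nu\,t^{1+\alpha}}{(1+\alpha)\rho_0},\qquad \theta(t)=\frac{H(X(t))^2}{S(t)}.$$
We must show that $\theta(t)\to1$. Let $T$ range over powers of two. Theorem 1 gives $H(X(t))=o(t)$. Lemma 8 therefore gives a constant $c_0\in(0,1/4]$ such that $\theta(T)\ge c_0$ infinitely often a.s.

Fix $\epsilon\in(0,1/5]$, and let $K$ be as in Lemma 7. If $\theta(T)\ge c_0$, then $n=H(X(T))/L\ge c\sqrt{T/L}$. Consequently $\Sigma/(Ln)\le CT^{-\delta}$ and $|Z(T)|\le T\le CLn^2$. For large $T$, the hypotheses of Lemma 7 thus hold with $s=T$ provided $H(X(T))\le T/K$, which is eventually true.

The failure probabilities in Lemma 7 are summable over $T$. So a.s., for all large $T$ with $\theta(T)\ge c_0$ and all $t\in[T,2T]$,
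$$1-\epsilon\le\frac{\theta(t)}{1+(\theta(T)-1)S(T)/S(t)}\le1+\epsilon. \tag{6}$$
Since $S(T)/S(2T)\le1/2$ for large $T$, this yields
$$\theta(2T)\ge c_0,\qquad |\theta(2T)-1|\le\tfrac35|\theta(T)-1|+\epsilon.$$
By induction, (6) holds for all large $T$, and $\limsup_t|\theta(t)-1|\le4\epsilon$. Now let $\epsilon\to0$.

(b) The lower bound follows from Lemma 3. For the upper bound, let $\epsilon_T=\Sigma\log T/T$ and $m=\lceil C_1L\log T\rceil$. Take $C_1$ so large that $m$ steps of (2) discount the initial value by at least a factor $T^{-3}$. Since $L=O(\sqrt T)$, we have $m/\Sigma=O(\epsilon_T)$.

For $T+m\le t\le2T$ and $x=X(t-m)$, we claim that
$$\mathbb E(f_i(t)\mid\mathcal F_{t-m})=g_i(x_i,t)+O(\epsilon_T). \tag{7}$$
If $|x_i|\le\Sigma\log T$, the last $m$ samples lie between the variables $\mathbf 1\{\omega_i(j)\le p_i+(x_i\pm m)/j\}$, which are independent across rounds. Lemma 2 with $R=\Sigma\log T$ then gives (7). Otherwise, by Lemma 1, the expectation and $g_i(x_i,t)$ are both $h_i'(x_i)+O(1/T)$.

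Since $g_i(X_i(t),t)=g_i(x_i,t)+O(\epsilon_T)$, the leading terms of $J(t)$ cancel, and $\mathbb E(J(t)\mid\mathcal F_{t-m})=O(\epsilon_T)$. On each residue class modulo $m$, the variables $J(t)-\mathbb E(J(t)\mid\mathcal F_{t-m})$ are bounded martingale differences. Apply Azuma's maximal inequality to each class. With probability at least $1-1/T$, all partial sums over the window are
$$O\big(\sqrt{mT\log T}\big)=O(\Sigma\log T).$$
The first $m$ rounds contribute $O(m)$. By (5) and Borel–Cantelli, $H_t(X(t))$ a.s. grows by $O(T^{1-\alpha/2}\log T)$ on each dyadic window. Summing over the windows proves the bound. ∎

**Theorem 4.** *Let Sampled FP be run on $\Gamma_p$ with $k_t=Ct^\gamma+O(1)$, where $C>0$ and $0<\gamma\le1$. Then $G(t)=O(t^{-\gamma/2}\log t)$ a.s.*

*Proof.* Redefine $\Sigma=T^{1-\gamma/2}$ and $\Sigma_i(t)=t\sqrt{p_i(1-p_i)/(Ct^\gamma)}$. Equation (5) still holds because $1/\Sigma\le\Sigma/T$. Given the samples before round $t$, the vector $X(t)$ is known, and $f_i(t)$ has mean $g_i(X_i(t),t)+O(\Sigma\log T/T)$. This follows from the Berry–Esseen theorem if $|X_i(t)|\le\Sigma\log T$, and from Hoeffding's inequality otherwise. The last paragraph of the preceding proof now applies with $m=1$. ∎

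## V. An Example

Take $p=(1/3,1/3)$. The first two rows below use the parameters of the simulation in [3].

| Algorithm | Gap after $t$ rounds (a.s.) |
|---|---|
| Sampled FP, $k_t=\lfloor t^{0.6}\rfloor$ | $O(t^{-0.3}\log t)$ |
| CESFP, $\rho(t)=t^{-0.6}$ | $(\sqrt{10}/9+o(1))\,t^{-0.2}$ |
| CESFP, $\rho(t)=t^{-0.5}$ | $O(t^{-0.25}\log t)$ |
| CESFP, any regular weights | not $o(t^{-0.25})$ |

The comparison is per round, so it is consistent with CESFP using fewer samples overall. The experiment in [3] used a congestion game, to which these theorems do not apply.

## VI. Conclusions

With regular weights, the convergence theorem for CESFP cannot be sharpened to a rate $o(t^{-1/4})$, even in one fixed $2\times2$ zero-sum game. In the games $\Gamma_p$, the exponent $1/4$ is attained at $\rho(t)=t^{-1/2}$, just outside the square-summable range. Abruptly varying weights and weights that depend on the history are not covered by these results.

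## Appendix

Throughout, **A.3** holds, all rounds lie in $[T,5T]$, and $T\to\infty$ along an arbitrary sequence. Probabilities are conditional on $\mathcal F_T$, and estimates are uniform over the history. Positive constants $c,C$ may depend on $p$, the weight sequence, and fixed parameters.

Let $\pi_{t,j}=\prod_{k=j+1}^t(1-\rho(k))\le e^{-c(t-j)/L}$ and $w_{t,j}=\rho(j)\pi_{t,j}$. For $s<t$, with $\pi=\pi_{t,s}$ and sums taken over $s<j\le t$,
$$z(t)=\pi z(s)+\sum w_{t,j}(a^*(j)-p). \tag{8}$$
We have $w_{t,j}=\pi_{t,j}-\pi_{t,j-1}$ and $w_{t,j}^2=\frac{\rho(j)}{2-\rho(j)}(\pi_{t,j}^2-\pi_{t,j-1}^2)$. Together with $L_j=L_t(1+O((t-j)/T))$ and summation by parts, these identities give
$$\begin{aligned}\sum w_{t,j}&=1-\pi,\\ \sum(t-j)w_{t,j}&=L_t+O\big(1+L^2/T+\pi(L+t-s)\big),\\ \sum w_{t,j}^2&=\frac{1-\pi^2+O(1/L+L/T)}{2L_t}.\end{aligned} \tag{9}$$

**Lemma 1.** *For a stopping time $s$ and $t\ge s$, let $N_s(t)=t\sum_{s<j\le t}w_{t,j}(a^*(j)-q(j))$. Then*
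$$|Z(t)-X(t)-N_s(t)|\le5\pi_{t,s}|Z(s)-X(s)|+CL.$$
*For any interval $I$ of length at most $L$, determined at time $s$ and lying after it,*
$$\mathbb P\big(\max_I|N_s|>u\Sigma\mid\mathcal F_s\big)\le Ce^{-cu^2}.$$

*Proof.* The first bound follows from (8) and $|q(j)-q(t)|\le(t-j)/T$. For the second, let $b$ be the last round of $I$. For $t\in I$ we have $w_{t,j}=w_{b,j}/\pi_{b,t}$ and $\pi_{b,t}\ge c$. Apply Azuma's maximal inequality, using $\sum_jw_{b,j}^2\le C/L$. ∎

**Lemma 2.** *Let $L+\Sigma\le R=o(T)$, $t\ge s+L$, and $\pi=\pi_{t,s}$. Fix $z_i(s)$, and drive (2) by independent Bernoulli variables with deterministic means $p_i+y(j)/j$, where $y(j)=O(R)$. Then*
$$\mathbb P(z_i(t)>0)=\Phi(\mu/\Sigma_i(t))+O(R/T+\pi),$$
*where*
$$\mu=t\,\mathbb Ez_i(t)=\sum w_{t,j}y(j)+O(\pi|Z_i(s)|+RL/T).$$

*Proof.* The formula for $\mu$ follows from (8). By (9), the variance of $tz_i(t)$ is $\Sigma_i(t)^2(1-\pi^2+O(R/T))$, and $1-\pi^2\ge c$. The Berry–Esseen error is $O(L^{-1/2})=O(R/T)$. Finally, $\sup_u|\Phi(au)-\Phi(u)|\le C|a-1|$ for $a\ge c$. ∎

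**Lemma 3.** *If $p\ne(\frac12,\frac12)$ and $L=O(\sqrt T)$, then $\mathbb P(\max_{[T,2T]}|X|>c\Sigma)\ge c$ for large $T$.*

*Proof.* Some $r_i$ differs from $1/2$. Assume $r_2<1/2$; the other cases follow by exchanging coordinates or reversing inequalities.

Start $z'$ at $z_2(T)$ and drive it by $\mathbf 1\{\omega_2(j)\le p_2-\epsilon\Sigma/j\}$. For small fixed $\epsilon$, Lemma 2 gives $\mathbb P(z'(t)>0)\ge r_2+2c_1$ on $[3T/2,2T)$, with $c_1>0$. Hence, with probability at least $c_1$, we have $z'>0$ in at least a fraction $r_2+c_1$ of those rounds.

Suppose that on this event $|X|\le\epsilon\Sigma$ throughout $[T,2T]$. Then $z_2\ge z'$, so (4) increases $X_1$ by at least $c_1T/3$ over those rounds. This contradicts $\Sigma=o(T)$. ∎

An *exit at radius $R$* is a round $s\in[T,2T]$ with
$$|X(s)|>R,\qquad |Z(s)|\le2|X(s)|^2/L.$$
When $L\le T^{1-\delta}$ for a fixed $\delta>0$, put $T_0=T+\lceil L\log^2T\rceil=(1+o(1))T$ and $N=N_T$. Lemma 1 gives
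$$|Z(t)-X(t)-N(t)|\le CL\qquad(t\ge T_0). \tag{10}$$

**Lemma 4.** *Suppose $\eta\to0$, $\Sigma\le R\le\Sigma\eta^{-1/2}$, and $R=o(\sqrt{LT})$. Then an exit at radius $R$ occurs with probability tending to one.*

*Proof.* Choose $m=\lceil C_1L\log(1/\eta)\rceil$ so that $\pi_{j,j-m}\le\eta^4$. Put $\beta=m^{3/2}/T$ and $\mathcal E=\beta^2+R/T$. Since $\beta\asymp\eta\log^{3/2}(1/\eta)$ and $L/R\ge\eta^{3/2}$,
$$L/R\le\eta\le m/\Sigma\le\beta\to0,\qquad \mathcal E=o(L/R). \tag{11}$$
Let $\tau$ be the first round from $T_0$ on with $|X|>R$ or $|Z|>R/\eta$, capped at $2T$. In Steps 1–3, fix $s\ge T_0$, condition on $\mathcal F_s$ on the event $s<\tau$, and write $t=s+2m$ and $y(j)=\mathbb EX(j)$.

*Step 1: comparison with independent samples.* Let $Q$ be the law under which all $a_i^*(j)$, $s<j\le t$, are independent with means $p_i+y_i(j)/j$. Call the samples with index $i$ stream $i$. The density of the true law with respect to $Q$ is $\Lambda_1\Lambda_2$, where
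$$\Lambda_i=\prod_j(1+d_{ij}\xi_{ij}),\qquad d_{ij}=\frac{X_i(j)-y_i(j)}j,\qquad \xi_{ij}=\frac{a_i^*(j)-\mathbb E_Qa_i^*(j)}{\operatorname{Var}_Qa_i^*(j)}.$$
By (2) and (4), $d_{ij}$ depends only on the stream other than $i$, and $d_{ij}=O(m/T)$. Conditional on that stream, the terms in the expansion of $\Lambda_i$ are orthogonal. In $L^2(Q)$, therefore,
$$\|\Lambda_i-1\|=O(\beta),\qquad \Big\|\Lambda_i-1-\sum_jd_{ij}\xi_{ij}\Big\|=O(\beta^2).$$
By Cauchy–Schwarz, $(\Lambda_1-1)(\Lambda_2-1)$ is $O(\beta^2)$ in $L^1(Q)$. The two laws are thus $O(\beta)$ apart in total variation. Since $\mathbb Ed_{ij}=0$, we get $\mathbb E_Qd_{ij}=O(\beta m/T)$.

Now let $F$ be a function of stream $1$ with $|F|\le1$. Conditioning on stream $1$ shows that $\mathbb E_Q[F(\Lambda_2-1)]=0$. Hence
$$\mathbb EF-\mathbb E_QF=\sum_j\mathbb E_Q[d_{1j}]\,\mathbb E_Q[F\xi_{1j}]+O(\beta^2)=O(\beta^2), \tag{12}$$
because $\sum_j|\mathbb E_Q[F\xi_{1j}]|=O(\sqrt m)$ by Bessel's inequality. The same holds for stream $2$.

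*Step 2: mean actions.* Write $g_i=g_i(\cdot,t)$, $\bar g_i=g_i(y_i(t))$, and $\bar g_i'=g_i'(y_i(t))$. For $t-m\le j\le t$, equation (12) and Lemma 2 (with $2R$ in place of $R$) give
$$\mathbb Ef_i(j)=g_i\Big(\sum_{s<k\le j}w_{j,k}y_i(k)\Big)+O(\mathcal E). \tag{13}$$
The argument of $g_i$ is $y_i(t)+O(m)$, so $\mathbb Ef_i(j)=\bar g_i+O(\beta)$. Thus $y$ has increments $(\bar g_2,-\bar g_1)+O(\beta)$ during the last $m$ rounds. By (9),
$$\sum_kw_{t,k}y(k)=y(t)-L_t(\bar g_2,-\bar g_1)+O(\mathcal E\Sigma).$$
Substitute this in (13) and use $g_i''=O(\Sigma^{-2})$ to obtain
$$\mathbb Ef_1(t)=\bar g_1-L_t\bar g_2\bar g_1'+O(\mathcal E),\qquad \mathbb Ef_2(t)=\bar g_2+L_t\bar g_1\bar g_2'+O(\mathcal E).$$

*Step 3: drift of the smoothed gap.* We have $g_i(X_i(t))=\bar g_i+\bar g_i'(X_i(t)-y_i(t))+O(\beta^2)$. Insert this in $J(t)$ and expand $X(t)$ using (4). This gives
$$\mathbb EJ(t)=\bar g_1'(L_t\bar g_2^2+\Xi_2)+\bar g_2'(L_t\bar g_1^2+\Xi_1)+O(\mathcal E),$$
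where $\Xi_i=\sum_{s\le j<t}\operatorname{Cov}_Q(f_i(j),f_i(t))$. Replacing the true covariances by those under $Q$ costs $O(m\beta/\Sigma)=O(\beta^2)$.

Each $f_i(j)$ is a nondecreasing function of stream $i$. Such functions of independent variables are nonnegatively correlated (Harris's inequality), so every term of $\Xi_i$ is nonnegative.

We claim that $L_t\bar g_i^2+\Xi_i\ge cL$. This is clear unless $|\bar g_i|\le\frac12\min(r_i,1-r_i)$. In that case $y_i=O(\Sigma)$ on the block and $\operatorname{Var}_Qf_i(t)\ge c$. For $0<t-j\le\epsilon^4L$, equation (8) gives $\mathbb E_Q(z_i(t)-z_i(j))^2\le C\epsilon^4/L$. By Chebyshev's inequality and the Berry–Esseen theorem,
$$Q(f_i(j)\ne f_i(t))\le Q(|z_i(t)|\le\epsilon/\sqrt L)+C\epsilon^2\le C\epsilon+o(1).$$
For small fixed $\epsilon$, each of these $\lfloor\epsilon^4L\rfloor$ covariances is at least $c$. This proves the claim, and so
$$\mathbb EJ(t)\ge cL(\bar g_1'+\bar g_2')-C\mathcal E. \tag{14}$$

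*Step 4: correction away from the axes.* Let $\chi(u)$ be $u/(a\Sigma)$ truncated to $[-1,1]$, and put $\Theta(x)=x_1\chi(x_2)-x_2\chi(x_1)$. The increment $\Theta(X(t+1))-\Theta(X(t))$ is always $O(R/\Sigma)$.

If $\min_i|X_i(s)|>2a\Sigma$, this increment has conditional mean $\sum_i\operatorname{sgn}(X_i(s))\bar g_i+O(\beta)$, which is at least $c$ for a large fixed $a$. If $\min_i|X_i(s)|\le2a\Sigma$, the right side of (14) is at least $c\eta$. For small fixed $\kappa>0$, define
$$V(j)=H_j(X(j))+\kappa(L/R)\Theta(X(j)).$$
By (5), (11) and (14), in both cases
$$\mathbb E\big(V(s+2m+1)-V(s+2m)\mid\mathcal F_s\big)\ge cL/R\qquad\text{on }\{s<\tau\}.$$
The sum of these increments over $T_0\le s<\tau$ telescopes and is at most $CR$. Hence $\mathbb E(\tau-T_0)\le CR^2/L$, which is both $o(T)$ and $O(L\eta^{-3})$.

With probability tending to one, therefore, $\tau<\min(2T,T_0+L\eta^{-4})$. By Lemma 1 and (10), $|Z-X|\le\Sigma/(2\eta)$ from $T_0$ up to that bound, except with probability $C\eta^{-4}e^{-c/\eta^2}$. On these events $|X(\tau)|>R$. Since $\Sigma/\eta=\Sigma^2/L$, the round $\tau$ is an exit. ∎

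For the next two lemmas, define the bilinear form
$$B(x,z)=x_1z_2-x_2z_1+\kappa_0\,x\cdot z.$$
Choose $\kappa_0>0$ so small that $B((\phi_2,-\phi_1),z)\ge c|z|$ for every subgradient $\phi$ of $H$ at $z$. This is possible because $\phi\cdot z=H(z)$. Write $B(t)=B(X(t),z(t))$.

**Lemma 5.** *There is $\lambda_0>0$ with the following property. Suppose $\eta\to\infty$, $s\in[T,2T]$, and $T/L\le\lambda\le\lambda_0L^2/T$. Let $\tau$ be the first round from $s$ on with $B(\tau)\ge\lambda$, capped at $4T$. Then, for large $T$,*
$$\mathbb E(\tau-s\mid\mathcal F_s)\le C\big(LT(\lambda+|B(s)|)\big)^{1/3}.$$

*Proof.* Put $D(t)=|z(t)|+|X(t+1)|^2/(LT)$ and $\Delta B=B(t+1)-B(t)$. Given $\mathcal F_t$, the mean of $a^*(t+1)-p$ is $X(t+1)/(t+1)$. Bilinearity gives
$$\mathbb E(\Delta B\mid\mathcal F_t)\ge c_1D(t)-\rho(t+1)B(t),\qquad |\Delta B|\le C\big(|z(t)|+|X(t+1)|/L\big).$$
In particular, $|\Delta B|\le CT/L$ and $(\Delta B)^2\le CD(t)T/L$.

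For $t<\tau$ we have $\rho(t+1)B(t)\le c_1D(t)/2$. If $|X(t+1)|\le c_2L$ with $c_2$ small, this follows from $|B(t)|\le C|X(t)||z(t)|$. Otherwise $D(t)\ge c_2^2L/T$, and it follows by taking $\lambda_0$ small.

Let $\psi(u)=\int_0^u(v^2+b^2)^{-1/3}dv$, where $b=C_2T/L$ and $C_2$ is large. Since $|\psi''|\le\psi'/b$ and $|\Delta B|\le b$, Taylor's formula yields
$$\mathbb E\big(\psi(B(t+1))-\psi(B(t))\mid\mathcal F_t\big)\ge c\,\psi'(B(t))D(t)\qquad(t<\tau).$$
Call round $t$ *active* if $D(t)\ge T^{1/3}/L$. In an active round, $b+|B(t)|\le C\sqrt{LT}\,D(t)^{3/2}$, so the drift is at least $c(LT)^{-1/3}$. Since $|\psi(u)|\le3|u|^{1/3}$, the expected number of active rounds in $[s,\tau)$ is at most $C(LT(\lambda+|B(s)|))^{1/3}$.

Let $\ell=\lceil T^{2/3}\rceil=o(L)$. We claim that, given $\mathcal F_t$, round $t+\ell$ is active with probability at least $c$. This is certain if $|X(t)|>3\ell$.

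Otherwise, by (8), the contribution of the next $\ell$ samples to $z_1(t+\ell)$ is $O(\sqrt\ell/L)$ plus a martingale sum. The increments of that sum are $O(1/L)$, and its total conditional variance is $(p_1(1-p_1)+o(1))\ell/L_t^2$. By the martingale central limit theorem [17], with probability at least $c$ the contribution has size at least $\sqrt\ell/L$ and does not oppose the sign of $z_1(t)$. This proves the claim.

The expected number of active rounds in $[s,\tau)$ is therefore at least $c\,\mathbb E(\tau-s\mid\mathcal F_s)-\ell$. The lemma follows because $\ell\le2(LT\lambda)^{1/3}$. ∎

**Lemma 6.** *Suppose $\eta\to\eta_*\in(0,\infty]$ and $L\le T^{1-\delta}$. For every sufficiently large fixed $K$, the probability of an exit at radius $KL$ is bounded away from zero for large $T$.*

*Proof.* By Lemma 1, $|N(T_0)|\le KL$ with probability at least $1/2$. Work on this event. By (10), any round in $[T_0,2T]$ with $|X|>KL$ and $|N|\le4KL$ is an exit. We may therefore assume $|X(T_0)|\le KL$.

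*Case 1: $\eta_*<\infty$.* Fix $A$ with $(A-1)(1-r_2)>3K$. On $[T_0,T_0+AL]$ we have $q(t)=p+o(1)$ and $L_t\sim L$. Consider the process $u\mapsto N(T_0+\lfloor uL\rfloor)/L$, along any subsequence of histories on which its initial value converges. By the martingale functional central limit theorem [17], it converges to a nondegenerate planar Ornstein–Uhlenbeck process. Such a process has positive probability of lying in any uniform neighborhood of a continuous path with the same starting point.

Hence, with probability bounded below, $|N|<4KL$ on $[T_0,T_0+AL]$ and $N_2>3KL$ on $[T_0+L,T_0+AL]$. If $|X|\le KL$ throughout, (10) gives $Z_2>0$ on the second interval. Then (4) increases $X_1$ by more than $2KL$, a contradiction. So an exit occurs.

*Case 2: $\eta_*=\infty$.* Put $A=\min(\eta,\log T)$. Outside an event of probability $o(1)$, two statements hold. By Lemma 1, $|N|\le L/\sqrt\eta$ on $[T_0,T_0+AL]$. By Lemma 5 and $B(T_0)=O(L^2/T)$, some $\tau\in[T_0,T_0+AL/2]$ has $B(\tau)\ge\lambda_0L^2/T$. We show that for large $T$ every such path has $|X|>KL$ somewhere in $[T_0,T_0+AL]$.

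If not, take a sequence of paths that stay in this ball, and rescale them as $u\mapsto(X,Z)(\tau+\lfloor uL\rfloor)/L$. By (4), (8) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded, Lipschitz pair $(x,\zeta)$ on $[0,\infty)$. Almost everywhere,
$$\dot x=(\phi_2,-\phi_1),\qquad \dot\zeta=x-\zeta,$$
where $\phi$ is a subgradient of $H$ at $\zeta$. Also $B(x(0),\zeta(0))\ge\lambda_0$.

Along this path,
$$\dot B\ge c(|\zeta|+|x|^2)-B\ge c'|B|^{2/3}-B.$$
So $B$, and hence $|\zeta|$, stays bounded away from zero. The quantity $M=x_1\zeta_2-x_2\zeta_1$ satisfies $\dot M=H(\zeta)-M$, so eventually $M\ge c$. The angular velocity of $\zeta$ is $-M/(\zeta_1^2+\zeta_2^2)$. From then on, $\zeta$ crosses the axes transversally and infinitely often.

Between crossings, $\phi\cdot x$ is constant. When $\zeta_i$ crosses zero we have $\dot\zeta_i=x_i$, so $\phi\cdot x$ jumps up by $|x_i|=M/|\zeta|\ge c$. This contradicts the boundedness of $x$. ∎

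**Lemma 7.** *Fix $\delta,\epsilon\in(0,1/4)$, and suppose $T^{1/2+\delta}\le L\le T^{1-\delta}$. For $K$ and $T$ sufficiently large, the following holds. Let $s\in[T,2T]$ be a stopping time, put $n=H(X(s))/L$, and suppose*
$$K\le n\le T/(KL),\qquad \Sigma\le Ln^{1-\delta/2},\qquad |Z(s)|\le Ln^3. \tag{15}$$
*Define $R(t)^2=H(X(s))^2+4\nu\sum_{s\le j<t}L_j$. Given $\mathcal F_s$, with probability at least $1-Cn^{-\delta/4}$,*
$$|H(X(t))^2/R(t)^2-1|\le\epsilon\qquad\text{for all }t\in[s,4T].$$
*The constant $C$ does not depend on $K$.*

*Proof.* In this proof, $o(1)$ denotes a quantity that is uniformly small when $K$ and $T$ are large. Put
$$n(t)=R(t)/L,\qquad d(t)=(L+\Sigma)\log^2n(t).$$
The hypotheses give $n(t)^2\asymp n^2+(t-s)/L$ and
$$d(t)=o(R(t)),\qquad R(t)=o(T),\qquad d(t)^2/T=o(L).$$
Moreover, $d(t+1)-d(t)=o(1)$, and each of $d(t)$, $R(t)$, $L_t$ changes by a factor $1+o(1)$ over $O(R(t))$ rounds.

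*Step 1: the shape of the path.* Let $s_1=s+\lceil d(s)\rceil$. By Lemma 1 and (15), $|Z(t)-X(t)|\le d(t)$ for all $t\ge s_1$, except with probability
$$C\sum_{k\ge0}e^{-c\log^4(n^2+k)}\le1/n.$$
Let $\tau$ be the first round from $s_1$ on at which this bound fails, or $H(X(t))\notin[R(t)/2,2R(t)]$, or $t>4T$.

Before $\tau$, we have $f_i=h_i'(X_i)$ whenever $|X_i|>d(t)$, and at most one coordinate is within $4d(t)$ of zero. Outside the strips $|X_i|\le3d(t)$, the path therefore moves clockwise with $H$ constant. Inside such a strip, $X_i$ moves at constant velocity.

Let $t_1<t_2<\cdots$ be the rounds in $(s_1,\tau)$ at which the path enters a strip. Let $v_k$ be the velocity of the entering coordinate, and write $R_k=R(t_k)$. Consecutive entries are $\asymp R_k$ rounds apart. Thus $R_{k+1}-R_k\asymp L$ and $R_k\asymp L(n+k)$.

*Step 2: one crossing.* Condition on $\mathcal F_{t_k}$, with entering coordinate $i$. Write $d=d(t_k)$, $v=v_k$, and $y(t)=X_i(t_k)+v(t-t_k)$. Start $z'$ at $z_i(t_k)$ and drive it by the independent samples $\mathbf 1\{\omega_i(t)\le p_i+y(t)/t\}$. During the crossing, $z'$ agrees with $z_i$ up to $\tau$.

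In each round of the crossing, the other coordinate contributes $-vf_i(t)$ to the change of $H$. A crossing completed by $\tau$ therefore changes $H$ by $\Delta_k+O(1)$, where
$$\Delta_k=v\sum_{t:\,|y(t)|\le2d}\big(\mathbf 1\{y(t)>0\}-\mathbf 1\{z'(t)>0\}\big).$$
This variable is defined whether or not the crossing is completed. We claim that
$$\mathbb E\Delta_k=(1+o(1))|v|L_{t_k},\qquad \operatorname{Var}\Delta_k\le CLd. \tag{16}$$

Every $t$ in the sum has $t-t_k\ge d-2$, so $d\,\pi_{t,t_k}=o(L)$. Also $|Z_i(t_k)|\le4d$. Lemma 2, applied with $R=d$, and (9) give
$$\mathbb P(z'(t)>0)=\Phi\Big(\frac{y(t)-vL_{t_k}+o(L)}{\Sigma_i(t_k)}\Big)+o(L/d).$$
Bound the $o(L)$ term uniformly from each side, and compare the monotone sums with the integral
$$\int_{\mathbb R}\big(\mathbf 1\{y>0\}-\Phi((y-a)/\sigma)\big)\,dy=a.$$
Discretization costs $O(1)$, and the tails beyond $2d$ cost $O(\Sigma e^{-c\log^4n})=o(L)$. This proves the formula for the mean.

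For the variance, take $t'\ge t+L$ in the sum and apply Lemma 2 from round $t$. The resulting $\mu$ is $t'\pi_{t',t}z'(t)$ plus a deterministic term, so its standard deviation is $O(\pi_{t',t}\Sigma)$. The covariance of the two indicators is thus $O(\pi_{t',t}+d/T)$. Summing over all pairs gives $O(Ld+d^3/T)=O(Ld)$, which proves (16).

*Step 3: summing the crossings.* Let $e_k=\Delta_k-\mathbb E(\Delta_k\mid\mathcal F_{t_k})$, and let $e_k=0$ if $t_k$ does not exist. These are martingale differences. By (15) and (16),
$$\sum_k\frac{\mathbb Ee_k^2}{L^2(n+k)^2}\le C\sum_k\frac{\log^2(n+k)}{(n+k)^{1+\delta/2}}\le Cn^{-\delta/3}.$$
Doob's inequality and summation by parts show that, with probability at least $1-Cn^{-\delta/4}$,
$$\Big|\sum_{j\le k}e_j\Big|\le2n^{-\delta/24}L(n+k)\qquad\text{for all }k.$$
On this event,
$$H(X(t_k))=(1+o(1))\widehat R_k,\qquad \widehat R_k:=H(X(s))+\sum_{j<k}|v_j|L_{t_j}.$$

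Four consecutive crossings have speeds $r_1,1-r_1,r_2,1-r_2$ in some order, and these sum to $2$. At level $E$, traversing a quadrant on which $\nabla H=\phi$ takes $E/|\phi_1\phi_2|+O(d)$ rounds. The four leading terms sum to $E/\nu$. Hence
$$\widehat R_{k+4}^2-\widehat R_k^2=(4+o(1))L_{t_k}\widehat R_k=(1+o(1))\,4\nu\sum_{t_k\le j<t_{k+4}}L_j.$$
Summing over laps gives $\widehat R_k=(1+o(1))R_k$.

Between entries, before the first and after the last, $H$ changes by $O(d)$ and $R$ changes by $O(L)$. So $H(X(t))=(1+o(1))R(t)$ for all $s\le t\le\tau$. Together with the event in Step 1, this forces $\tau>4T$ and proves the lemma. ∎

**Lemma 8.** *Fix $\delta\in(0,1/4)$, and suppose $T^{1/2+\delta}\le L\le T^{1-\delta}$. Along a subsequence, with probability at least $c$, either $\max_{[T,2T]}H(X)\ge cT$ or $H(X(4T))\ge c\sqrt{LT}$.*

*Proof.* Pass to a subsequence on which $\eta$ converges in $[0,\infty]$. In Lemma 7 take $\epsilon=1/5$, and take $K$ so large that the failure probability is at most $1/2$.

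If $\eta\to0$, apply Lemma 4 with $R=\Sigma\eta^{-\delta}$. This is allowed because $\eta\ge T^{-1/4}$ gives $R/\sqrt{LT}\le T^{-3\delta/4}$. At the first exit, $n=H(X)/L\ge c\eta^{-1-\delta}$. Hence $\Sigma/L=1/\eta\le n^{1-\delta/2}$ for large $T$.

Otherwise $\Sigma/L$ is bounded. Apply Lemma 6 at radius $K'L$, with $K'$ so large that $n\ge K$ and $\Sigma/L\le n^{1-\delta/2}$ at the first exit.

In both cases the exit occurs with probability bounded below, and there $|Z|\le CLn^2\le Ln^3$. Thus either $H(X)>T/K$ at the exit, or (15) holds. In the latter case Lemma 7 applies, and $R(4T)^2\ge cLT$. ∎
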